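# On the I/O Complexity of Loop Programs with Dependences: Tight, Computable Bounds for Comparison-Guarded Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing methods derive I/O lower bounds for loop programs, but in the presence of data dependences they do not tell whether any schedule attains them. We settle this question, up to constant factors, for *comparison-guarded programs*. Such a program may have any number of statements of any depth. Its subscripts are loop variables, its loop bounds are comparisons, and it adds reorderable sums to its input arrays, reading each sum only when it is complete. The class contains LU and Cholesky factorizations without pivoting, as well as Krylov recurrences.

For every such program of depth $d$, with index range $N$ and fast memory size $M$, we prove that the I/O complexity is $\Theta(N^d/M^\beta)$ once $N$ exceeds a fixed power of $M$. The exponent $\beta$ is rational, and an algorithm computes it from the program text. The lower bound allows recomputation. One execution order, independent of $M$, attains it.

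The answer cannot be found one statement at a time. We give a program that costs $\Theta(N^3)$, yet costs only $\Theta(N^3/M)$ when either of two of its statements is deleted.

## 1 Introduction

Whether a dense kernel can be blocked decides whether it runs at the speed of the processor or at the speed of the memory. For a single loop nest without dependences, the question is well understood. A linear program gives the exponent of the I/O lower bound [8], and a tiling attains it [9, 10].

Real kernels consist of several statements that feed each other. Kwasniewski et al. [20] proposed a general lower-bound method for such programs and applied it to LU and Cholesky factorizations. It bounds the largest subcomputation of each statement and then corrects for reuse between statements. Related methods appear in [12, 21, 23]. Two problems remain. First, the bounds carry no guarantee of tightness, and dependence patterns that they miss have been treated individually [13]. Second, a large subcomputation need not extend to a legal schedule, so matching algorithms are designed separately.

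We solve both problems for the class defined in Section 2.2, in the regime $N\ge M^\gamma$, where $\gamma$ is a constant that depends on the program. We show that dependences force groups of statements to choose common *clocks*, which are loop variables along which they advance sequentially. There are finitely many ways to choose them, and each choice gives one linear program per statement. A Ramsey argument shows that every schedule, however irregular, obeys one such choice on a constant fraction of its work. Conversely, every solution of the linear programs yields a legal tiling.

Our contributions are:

- An algorithm that determines the I/O complexity of every comparison-guarded program in this regime, up to a constant factor (Theorem 1).
- A matching execution order that does not depend on $M$, and matching bounds for $P$ processors that share a slow memory when $N\ge(PM)^\gamma$ (Theorem 2).
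- A program on which the statement-by-statement bound is too small by a factor of order $M$ (Corollary 1).

## 2 Background

### 2.1 Machine Model

The machine has a fast memory of $M$ words and an unbounded slow memory. We use the red-blue pebble game [18] on a computational directed acyclic graph (cDAG). Inputs start in slow memory and outputs must end there. A vertex may be computed, any number of times, when its predecessors are in fast memory. The cost is the number of loads and stores.

### 2.2 Input Programs

A **comparison-guarded program** is a finite list of statements of the form

$$
\textbf{for all } x\in\{1,\dots,N\}^k \text{ with } \varphi(x):\qquad A_0[\cdots] \mathrel{+}= f\big(A_1[\cdots],\dots,A_m[\cdots]\big),
$$

subject to the following rules.

- The guard $\varphi$ is a Boolean combination of comparisons $x_i<x_j$ and $x_i=x_j$.
- Each subscript is a loop variable, and each loop variable occurs in some subscript. Arrays may repeat within and across statements.
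- Every array element has an initial value, which is an input. Its *final value* is its initial value plus all terms added to it. Every read refers to a final value.

An *instance* is a statement together with values of its variables. Instance $y$ *depends directly* on instance $x$ if $y$ reads the element that $x$ updates. We require this relation to be acyclic for every $N$.

The cDAG has a vertex for the term of each instance. For each element it has a binary summation tree, whose leaves are the initial value and the terms. The scheduler chooses these trees. The outputs are the final values of the updated elements. We write $Q$ for the least cost over all trees and all pebblings.

*Example.* LU factorization without pivoting is the program

$$
T[i,j]\mathrel{+}=-L[i,k]\,T[k,j]\quad(k<i,\ k<j),\qquad L[i,j]\mathrel{+}=T[i,j]/T[j,j]\quad(j<i).
$$

**Normal form.** Split each statement according to the relative order of its variables, merge equal variables, and rename. Every statement then ranges over all tuples $x_1<\dots<x_k$. The largest $k$ is the **depth** $d$.

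Instances of statements of depth $d$ are called **iterations**, and the numbers $1,\dots,d$ are **positions**. There are only $O(N^{d-1})$ other instances. An access of a statement of depth $d$ uses a set of positions $I\subseteq[d]$. Two iterations of that statement touch the same element in this access exactly when they agree on $I$.

If some access has $I=[d]$, then $\Theta(N^d)$ inputs must be loaded and $Q=\Theta(N^d)$. We set $\beta=0$ in this case and exclude it from now on. All implicit constants depend only on the program.

### 2.3 The Dependence Order

Since the program only compares indices, it also makes sense with rational indices. For iterations over $\mathbb Q$, write $x<y$ if a chain of direct dependences leads from $x$ to $y$. The chain may pass through instances of any depth.

A relation on iterations is **invariant** if it depends only on the two statements and on the order type of the $2d$ coordinates. Equivalently, it is preserved by all increasing bijections of $\mathbb Q$.

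**Lemma 1.** *The relation $<$ is an invariant strict partial order, computable from the program. Every dependence between iterations over $\{1,\dots,N\}$ belongs to it. Conversely, there is a constant $g$ such that $x<y$ is a dependence over $\{1,\dots,N\}$ whenever all coordinates of $x$ and $y$ are multiples of $g$ in $[g,N-g]$.*

*Proof.* Invariance and the second claim are immediate. A cycle over $\mathbb Q$ would use finitely many indices, and so would give a cycle for some $N$.

An invariant relation on instances is a finite list of order types. Two such relations can be composed by enumerating the order types of triples. Hence the transitive closure is computable.

Finally, fix one chain for each order type of related pairs, and let $g$ exceed the number of indices in each of these chains. The chain then fits into the gaps between multiples of $g$. ∎

We call the multiples of $g$ in $[g,N-g]$ **grid points**.

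### 2.4 Segments

Fix a pebbling. An element is *completed* when its final value is first computed. For an iteration $x$, let $\tau(x)$ be the time of that computation of its term which feeds the completion of the element it updates. If $y$ depends on $x$, then this completion lies between $\tau(x)$ and $\tau(y)$.

Cut the pebbling into **segments** of $M$ loads and stores each, the last possibly shorter. Iteration $x$ belongs to the segment containing $\tau(x)$. A segment is **quiet** if it completes no element that is updated by an iteration.

**Lemma 2.** *In a quiet segment, the iterations of a statement touch at most $2M$ elements through each access. All other segments together contain $O(N^{d-1}M^{d+1})$ iterations.*

*Proof.* Suppose an element is read in a segment. Consider the path in its tree from its initial value to its root. An input cannot be computed, so some vertex of this path is in fast memory when the segment starts or is loaded during it. Paths of different elements are disjoint. Hence at most $2M$ elements are read.

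Suppose an element is updated by an iteration of the segment and is completed later. Then a vertex of its tree is stored during the segment or is in fast memory at its end. So a segment with $c$ completions updates at most $2M+c$ elements. This proves the first claim.

Every variable occurs in some access, so a segment with $c$ completions contains $O((M+c)M^d)$ iterations. Summing over the $O(N^{d-1})$ completions gives the second claim. ∎

## 3 Dependences Across Multiple Statements

In Sections 3.1 and 3.2, $\preceq$ is any invariant partial order on the iterations over $\mathbb Q$.

### 3.1 Groups and Anchors

Write $x\lesssim y$ if there are iterations $x'\preceq y'$, of the same statements as $x$ and $y$, with coordinates arbitrarily close to those of $x$ and $y$.

We may always take $x'=x$, or alternatively $y'=y$. Indeed, a small displacement of finitely many points extends to a piecewise linear increasing bijection of $\mathbb Q$ that moves every point only slightly. The same observation shows that $\lesssim$ is transitive. It is also invariant and closed under limits. It is computable, because small perturbations of a pair have finitely many order types.

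Write $x\approx y$ if $x\lesssim y\lesssim x$.

**Intuition.** *If we cut the index range into blocks and shrink each block to a point, then $\preceq$ becomes $\lesssim$. An equivalence class is a set of blocks that depend on each other cyclically, so they cannot be executed one after another.*

**Lemma 3.** *The statements of depth $d$ split into **groups**, and each statement $s$ has a set of positions $R(s)$, with the following property. Call the subtuple $r(x)$ of $x$ on these positions its **anchor**. Then $x\approx y$ if and only if their statements are in the same group and $r(x)=r(y)$.*

*Proof.* Let $x$ be an iteration of $s$. Let $R(s)$ consist of the positions $i$ such that the value $x_i$ occurs in every iteration equivalent to $x$. By invariance, this set depends only on $s$. Equivalent iterations then have equal anchors.

Let $i\notin R(s)$, and choose $y\approx x$ in which the value $x_i$ does not occur. A small change of $x_i$ preserves the order type of $(x,y)$, so it produces an iteration equivalent to $x$. By invariance and symmetry, any two iterations of $s$ that differ only in position $i$ are equivalent.

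Two iterations of $s$ with the same anchor are connected by such changes: lower both to their coordinatewise minimum, working from left to right. Hence they are equivalent.

Put $s$ and $s'$ in the same group if they have a pair of equivalent iterations. By invariance, every iteration of $s$ is then equivalent to some iteration of $s'$, and therefore to all iterations of $s'$ with the same anchor. ∎

### 3.2 Active and Idle Entries

Fix a group. By Lemma 3, $\lesssim$ induces a partial order $\sqsubseteq$ on its anchors. This order is invariant. It is also closed under limits, since convergent anchors extend to convergent iterations.

An entry $i$ of the anchor is **active** if anchors that differ only in this entry are comparable. Invariance and antisymmetry then give a sign $\varepsilon_i$ such that increasing $\varepsilon_i r_i$ moves up in $\sqsubseteq$. We call this direction *forward*. The other entries are **idle**, and for them we set $\varepsilon_i=1$. We use the same words for the corresponding positions in $R(s)$.

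Two iterations of the group are **aligned** if the closed intervals between $r_i(x)$ and $r_i(y)$ are disjoint for different $i$. We say that $y$ is **ahead** of $x$ if they are aligned, $y$ is strictly further forward in every active entry, and they agree in every idle entry.

**Lemma 4.** *Let $x$ and $y$ be aligned iterations of a group.*

*(a) If $x\preceq y$, then $\varepsilon_i r_i(x)\le\varepsilon_i r_i(y)$ for all $i$, with equality for idle $i$.*

*(b) If $y$ is ahead of $x$, then $x\preceq y$.*

**Intuition.** *Part (b) places no condition on the coordinates outside the anchor. A step forward in all active entries acts as a barrier for every statement of the group.*

*Proof.* (a) We have $r(x)\sqsubseteq r(y)$. Suppose $r_i(x)\ne r_i(y)$. Let the other entries of $r(y)$ tend to those of $r(x)$. By alignment, this preserves the order type until the limit is reached. Since $\sqsubseteq$ is closed, entry $i$ is active and its change is forward.

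(b) Choose an iteration $u$ of the group whose anchor agrees with $r(x)$ in the idle entries and lies strictly between $r(x)$ and $r(y)$ in the active ones. Choose it so that, apart from the idle entries, it shares no value with $x$ or $y$. Changing the active entries one at a time shows that $x\lesssim u\lesssim y$.

Thus $x\preceq u'$ for iterations $u'$ arbitrarily close to $u$. By (a), the idle entries of $u'$ equal those of $x$. These are the only ties between $x$ and $u$, so $(x,u')$ has the same order type as $(x,u)$. Hence $x\preceq u$. In the same way, $u\preceq y$. ∎

A group without active entries is **final**. In a final group, Lemma 4(b) gives $x\preceq y\preceq x$ whenever $x\approx y$. Such a group therefore consists of one statement, with $R(s)=[d]$. By Lemma 4(a), its distinct aligned iterations are incomparable.

### 3.3 Plans and the Main Theorem

Let $\preceq_1$ be the dependence order, with equality included. A **plan** is built in rounds $\ell=1,2,\dots$:

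1. Compute the groups and anchors of $\preceq_\ell$. Stop if all groups are final.
2. In each non-final group, choose one active entry as its **clock**.
3. Define $x\preceq_{\ell+1}y$ if $x=y$, or if $x\preceq_\ell y$, both belong to the same non-final group, and their clocks have the same value.

Each $\preceq_{\ell+1}$ is an invariant partial order contained in $\preceq_\ell$. Equivalence classes can therefore only shrink, and the sets $R(s)$ can only grow. A position chosen as a clock is idle in all later rounds, and a final group stays final. Hence there are at most $d+1$ rounds and finitely many plans.

A plan $\Pi$ thus gives each statement $s$ a chain of anchor sets and distinct clock positions,

$$
R_1\subseteq\dots\subseteq R_k\subseteq R_{k+1}=[d],\qquad \rho_\ell\in R_\ell\quad(1\le\ell\le k),
$$

where round $k+1$ is the first in which the group of $s$ is final.

A *polymatroid* on $[d]$ is a monotone submodular set function $h$ with $h(\emptyset)=0$. Let $\sigma(\Pi,s)$ be the value of the following linear program over polymatroids:

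$$
\begin{aligned}
\max\ h([d])\quad\text{subject to}\quad & h(I)\le1 &&\text{for every access } I \text{ of } s,\\
& h(R_\ell)=h(R_\ell\setminus\{\rho_\ell\}) &&\text{for } 1\le\ell\le k.
\end{aligned}\tag{1}
$$

This value is rational and at most $d$. Define

$$
\beta=\max_{\Pi}\ \min_s\ \sigma(\Pi,s)-1. \tag{2}
$$

**Theorem 1.** *For every comparison-guarded program of depth $d$, the number $\beta$ is rational and computable. There are constants $M_0$ and $\gamma$ such that, for all $M\ge M_0$ and $N\ge M^\gamma$,*

$$Q=\Theta\big(N^d/M^\beta\big).$$

*For each $N$, one execution order without recomputation attains this bound for all such $M$.*

Computability follows from the construction above. Sections 4 and 5 prove the two bounds.

## 4 Sequential I/O Lower Bounds

Fix a pebbling. By Lemma 1, its times $\tau$ respect the order $<$ on iterations whose coordinates are grid points. We use only these iterations in this section. Partition the grid points into **cells** of $K$ consecutive grid points, for a constant $K$ chosen below.

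Given a plan, a **level-$\ell$ witness** for an iteration $x$ is an iteration $u$ of the same statement such that:

- $\tau(u)<\tau(x)$, and each $u_i$ lies in the same cell as $x_i$;
- $u$ is strictly further back than $x$ in the clock position $\rho_\ell$;
- $u$ is strictly further forward in the other active positions of round $\ell$;
- $u$ agrees with $x$ in all remaining positions.

**Lemma 5.** *For a suitable constant $K$ and all large $N$, there are a plan $\Pi$ and disjoint ranges of cells $J_1<\dots<J_d$ such that every statement of depth $d$ has $\Omega(N^d)$ iterations in $J_1\times\dots\times J_d$ with witnesses at all their levels $1,\dots,k$.*

**Intuition.** *A witness shows that, near $x$, the schedule gives the clock priority over the other active positions. Lemma 4(b) forces all statements of a group to agree on this priority.*

We use the product Ramsey theorem [17, Section 5.1]. It states that for all $k_1,\dots,k_d$, $n$ and $c$ there is a $K$ with the following property. If $B_1,\dots,B_d$ have size $K$ and $\prod_i\binom{B_i}{k_i}$ is colored with $c$ colors, then there are subsets $B_i'\subseteq B_i$ of size $n$ such that $\prod_i\binom{B_i'}{k_i}$ has one color. With a single factor, this is Ramsey's theorem.

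*Proof.* **Step 1: a regular part of the schedule.** Take any $q$ cells, where $q$ is a large constant. Call two iterations $x,u$ of the same statement *close* if $x$ uses $d$ different cells and each $u_i$ lies in the cell of $x_i$.

Fix $d$ of the cells, a statement, and the signs of the differences $u_i-x_i$. A close pair with these data is specified by a subset of size one or two in each cell. Color it according to whether $\tau(u)<\tau(x)$. Apply the product Ramsey theorem successively for all such data. If $K$ is large enough in terms of $q$, we retain $d+3$ points in every cell, and on these points the color depends only on the data.

Each set of $d$ cells now determines a table of colors, indexed by statements and sign vectors. If $q$ is large enough, Ramsey's theorem gives $2d$ cells on which all these tables coincide. On the retained points of these cells, the time order of a close pair depends only on its statement and its sign vector. Steps 2 and 3 take place on these points.

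**Step 2: each statement has a clock.** Consider a non-final group of any invariant partial order contained in the dependence order. For an active entry $\rho$, a *$\rho$-move* goes back in $\rho$, goes forward in every other active entry, and changes nothing else. Call $\rho$ *decisive* for a statement $s$ if a $\rho$-move between close iterations of $s$ decreases $\tau$.

Suppose that no entry is decisive for $s$. Make one $\rho$-move for each active $\rho$ in turn, going back by $d$ units and forward by one unit. Each coordinate takes at most $d+1$ values, so a sequence of the same order type exists on the retained points. Every move increases $\tau$. But the first iteration is ahead of the last, which contradicts Lemma 4(b). So some entry $\rho$ is decisive for $s$.

**Step 3: the clock is common to the group.** Let $s'$ be another statement of the group. A pair of equivalent iterations of $s$ and $s'$ has at most $2d$ distinct values. We can therefore place the two statements on our cells so that their anchors use the same cells.

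In each active entry, number four retained points $1,2,3,4$ in the forward direction. Keep all other coordinates fixed, with common values in the idle entries. Define four iterations:

| Iteration | Statement | Entry $\rho$ | Other active entries |
|---|---|---|---|
| $v$ | $s'$ | 1 | 3 |
| $u$ | $s$ | 2 | 4 |
| $x$ | $s$ | 3 | 1 |
| $y$ | $s'$ | 4 | 2 |

Here $u$ is ahead of $v$, and $y$ is ahead of $x$. Moreover, $u$ arises from $x$ by a $\rho$-move. Therefore

$$\tau(v)<\tau(u)<\tau(x)<\tau(y).$$

Since $v$ arises from $y$ by a $\rho$-move, $\rho$ is decisive for $s'$ as well.

Build a plan by choosing such a common decisive entry in every group of every round. For each statement, take an iteration on the first $d$ of our cells, with no coordinate at the smallest or largest retained point of its cell. It has witnesses at all levels.

**Step 4: counting.** Fix $q$ disjoint ranges, each consisting of $\Theta(N)$ consecutive cells. Apply Steps 1–3 to each of the $\Theta(N^q)$ ways to take one cell from every range. A constant fraction of these choices give the same plan and place the final iterations in the same $d$ ranges. Any one iteration arises from $O(N^{q-d})$ choices. This gives $\Omega(N^d)$ distinct iterations of each statement. ∎

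*Proof of the lower bound in Theorem 1.* Take the plan $\Pi$ of Lemma 5 and a statement $s$ minimizing $\sigma=\sigma(\Pi,s)$. By (2), $\sigma\le\beta+1$.

Among the iterations of $s$ given by the lemma, keep a $K^{-d}$ fraction that have the same vector of offsets within their cells. By Lemma 2, $\Omega(N^d)$ of them lie in quiet segments if $\gamma$ is large enough. Let $F$ be the set of those in one quiet segment.

We claim that, on $F$, the coordinates in $R_\ell\setminus\{\rho_\ell\}$ determine the coordinate $\rho_\ell$. Otherwise there are $x,x'\in F$ that agree on $R_\ell\setminus\{\rho_\ell\}$, with $x'$ further back in position $\rho_\ell$. Their offsets agree, so these two clock values lie in different cells.

Let $u$ be a level-$\ell$ witness for $x$. Both $u$ and $x'$ lie in $J_1\times\dots\times J_d$, so they are aligned, and $u$ is ahead of $x'$ with respect to $\preceq_\ell$. Lemma 4(b) gives $x'<u$. The element updated by $x'$ is therefore completed after $\tau(x')$ and before $\tau(u)<\tau(x)$. This is impossible in a quiet segment, which proves the claim.

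Suppose $F$ is nonempty and choose $x\in F$ uniformly. With $H$ denoting Shannon entropy, the function

$$h(I)=H(x_I)/\log(2M)$$

is a polymatroid. By Lemma 2 and the claim, it is feasible for (1). Hence $|F|\le(2M)^\sigma$. There are thus $\Omega(N^d/M^\sigma)$ segments, and all but the last cost $M$. We obtain $Q=\Omega(N^d/M^\beta)$. ∎

Since $Q=O(N^d)$, this also shows that $\beta\ge0$.

## 5 I/O-Optimal Schedules

Fix a plan that attains the maximum in (2). For each statement, fix an optimal solution $h$ of (1). We first convert $h$ into a tile shape. We then build an execution order in which the tiles of all statements are legal simultaneously.

### 5.1 Tile Shapes

**Lemma 6.** *There are weights $a_i\ge0$ for $i\in[d]$, and $a_C\ge0$ for $C\subseteq[d]$ with $|C|\ge2$, such that*

$$
\tilde h(I)=\sum_{i\in I}a_i+\sum_C a_C\min\{|I\cap C|,\ |C|-1\}
$$

*satisfies $\tilde h\le h$ and $\tilde h([d])=h([d])$. Moreover, for every clock $\rho_\ell$ we have $a_{\rho_\ell}=0$, and every $C$ with $a_C>0$ and $\rho_\ell\in C$ is contained in $R_\ell$.*

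**Intuition.** *The weight $a_i$ describes an interval along axis $i$. The weight $a_C$ describes a wavefront: the coordinates in $C$ vary while their signed sum stays fixed. Products of these two shapes are always enough.*

*Proof.* For this proof, renumber the positions so that every $R_\ell$ is an initial segment. Write $h(i\mid B)=h(B\cup\{i\})-h(B)$. Set $a_i=h(i\mid[d]\setminus\{i\})$. For $i<j$, set

$$
\begin{aligned}
\Delta_{ij}&=h(i\mid[j-1]\setminus\{i\})-h(i\mid[j]\setminus\{i\})\\
&=h(j\mid[j-1]\setminus\{i\})-h(j\mid[j-1]).
\end{aligned}
$$

Submodularity gives $\Delta_{ij}\ge0$. The first expression telescopes:

$$a_i+\sum_{j>i}\Delta_{ij}=h(i\mid[i-1]).$$

For $\theta>0$, let $C_{j,\theta}=\{j\}\cup\{i<j:\Delta_{ij}>\theta\}$. If $C$ has largest element $j$, let $a_C$ be the length of the set of $\theta$ with $C_{j,\theta}=C$. For such a set $C$,

$$
\min\{|I\cap C|,|C|-1\}=|(I\cap C)\setminus\{j\}|+\mathbf 1[\,j\in I,\ C\not\subseteq I\,].
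$$

Integrate over $\theta$ and use the telescoping identity. With an empty maximum read as zero, we get

$$
\tilde h(I)=\sum_{j\in I}\Big(h(j\mid[j-1])+\max_{i<j,\ i\notin I}\Delta_{ij}\Big)
\le\sum_{j\in I}h(j\mid I\cap[j-1])=h(I).
$$

The inequality follows from the second expression for $\Delta_{ij}$ and submodularity. It is an equality for $I=[d]$.

Finally, let $i=\rho_\ell$. By (1) and submodularity, $h(i\mid B)=0$ for every $B\supseteq R_\ell\setminus\{i\}$. Thus $a_i=0$, and $\Delta_{ij}=0$ for $j\notin R_\ell$. A set of positive weight that contains $i$ therefore has its largest element in the initial segment $R_\ell$. ∎

All weights are at most 1, since every position occurs in an access. Let $\ell(C)$ be the least $\ell$ with $C\subseteq R_\ell$.

### 5.2 The Execution Order

Number the indices from zero and write them in base $n$ with $D=(d+1)(2^d+1)+1$ digits. Here $n$ is the least power of two with $n^D\ge N$, so $n^D=O(N)$. Starting from the most significant digit, the layout is as follows:

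- For each level $\ell=1,\dots,d+1$, there is one *coarse digit*, followed by a *wave field* of $2^d$ digits. The field has one digit for each $C\subseteq[d]$.
- One *last digit* follows all the levels.

An iteration is **generic** if its coordinates have distinct leading digits. All but $O(N^d/n)$ instances of the program are generic iterations.

For a generic iteration $x$, put $x^{(1)}=x$. Obtain $x^{(\ell+1)}$ from $x^{(\ell)}$ by setting wave field $\ell$ to zero in the positions of $R_\ell$. The **level-$\ell$ key** of $x$ has three components:

1. The $\approx_\ell$-class of the iteration obtained by truncating every coordinate of $x^{(\ell)}$ after coarse digit $\ell$.
2. The sum $\sum_{i\in R_\ell}\varepsilon_i w_i$, where $w_i$ is the number in wave field $\ell$ of $x_i$.
3. The number formed by the digits of $x_{\rho_\ell}$ after wave field $\ell$, multiplied by $\varepsilon_{\rho_\ell}$.

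The relations $\lesssim_\ell$ and $\approx_\ell$ and the signs are those of round $\ell$. Classes are compared by a fixed linear extension of $\lesssim_\ell$. At the final level $k+1$, the third component is omitted. The **key** of $x$ is the sequence of its level keys, and keys are compared lexicographically.

**Lemma 7.** *If $x<y$ are generic iterations, then the key of $x$ is strictly smaller than the key of $y$.*

*Proof.* Suppose $x^{(\ell)}\prec_\ell y^{(\ell)}$, as holds for $\ell=1$. We show that either the level-$\ell$ key strictly increases, or it is unchanged, the group is not final, and $x^{(\ell+1)}\prec_{\ell+1}y^{(\ell+1)}$. The lemma then follows by induction.

Map each index $v$ to its truncation plus $\delta v$. For $\delta>0$ this map is increasing, so it preserves $\prec_\ell$. Letting $\delta\to0$ shows that the truncated iterations are related by $\lesssim_\ell$. Thus the first component does not decrease.

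Suppose it is unchanged. By Lemma 3, the two iterations belong to the same group and their anchors have the same truncations. By genericity they are aligned. Lemma 4(a) then shows that no term $\varepsilon_iw_i$ decreases. The group is not final, since it contains distinct, aligned, comparable iterations.

If the second component is also unchanged, the wave fields agree in every anchor entry. By Lemma 4(a), the third component then does not decrease. If it too is unchanged, the clock values agree, so $x^{(\ell)}\prec_{\ell+1}y^{(\ell)}$.

Erasing the wave fields now shifts corresponding anchor entries by the same amount and preserves their leading digit. By genericity, no other coordinate of either iteration has that leading digit. The order type of the pair is preserved, so $x^{(\ell+1)}\prec_{\ell+1}y^{(\ell+1)}$. ∎

We execute the generic iterations in order of their keys. Before each new key, and at the end, we repeatedly execute all other instances whose operands are complete. Each term is added to its element as soon as it is computed. By Lemma 7 this order is legal, and iterations with the same key may run in any order.

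### 5.3 I/O Cost

For an integer $t\ge0$ with $2^t\le n$, put $b_i=2^{\lfloor ta_i\rfloor}$ and $b_C=2^{\lfloor ta_C\rfloor}$. Two generic iterations of a statement belong to the same **tile of scale $t$** if the following conditions hold.

- For each position $i$, their last digits have the same quotient by $b_i$.
- For each $C$ with $a_C>0$, consider digit $C$ of wave field $\ell(C)$ in the positions of $C$. These digits have the same quotients by $b_C$, and the same sum with the signs of round $\ell(C)$.
- All their other digits agree.

**A tile has a single key.** The digits assigned to $C$ vary only in positions of $R_{\ell(C)}$, so they are erased before they can affect a first component. Their signed sum is fixed, which preserves the second components. By Lemma 6, no digit of a clock $\rho_\ell$ varies after wave field $\ell$, which preserves the third components.

**A tile has small access sets.** The digits assigned to $C$ take at most $b_C^{\min\{|I\cap C|,|C|-1\}}$ values on the positions in $I$. An access $I$ therefore touches at most $2^{t\tilde h(I)}\le2^t$ elements.

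**There are few tiles.** A cube of side $b_C$ has at most $|C|\,b_C$ different signed sums. So the number of tiles of a statement is

$$
O\Big(N^d\Big/\Big(\prod_i b_i\prod_C b_C^{|C|-1}\Big)\Big)
=O\big(N^d/2^{t\tilde h([d])}\big)
=O\big(N^d/2^{t(\beta+1)}\big). \tag{3}
$$

*Proof of the upper bound in Theorem 1.* The tiles of scale $t$ refine those of scale $t+1$. We may therefore order the iterations of each key so that every tile of every scale is contiguous. This order does not depend on $M$.

Given $M$, choose $2^t=\Theta(M)$ small enough that the elements of a tile and two temporary values fit in fast memory. A tile then costs $O(M)$ loads and stores. By (3), all tiles together cost $O(N^d/M^\beta)$.

Each of the remaining $O(N^d/n)$ instances costs $O(1)$. For $\gamma\ge dD$ we have $n\ge M^d$, so their cost is also $O(N^d/M^\beta)$. ∎

## 6 Parallel I/O Bounds

Consider $P$ processors with private fast memories of size $M$ and a shared slow memory that allows concurrent reads [2]. In one step, each processor performs at most one load or store. Computation is free. Let $Q_P$ be the least number of steps.

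**Theorem 2.** *For every comparison-guarded program there are constants $M_0$ and $\gamma$ such that $Q_P=\Theta\big(N^d/(PM^\beta)\big)$ whenever $M\ge M_0$ and $N\ge(PM)^\gamma$, provided no access uses all $d$ positions.*

*Proof.* For the lower bound, use segments of $M$ steps and order all computations consistently with time. The counting in Lemma 2 applies to each processor separately. Segments that are not quiet thus contain $O(PN^{d-1}M^{d+1})$ iterations, which is a negligible fraction. Section 4 then bounds the selected iterations in a quiet segment by $(2M)^{\beta+1}$ per processor.

For the upper bound, distribute the tiles of each key evenly. Each tile stores its own partial sums. A list of $T$ partial sums can be added into their elements in $O(T/P+\log(2P))$ steps. One processor executes the remaining instances.

By (3) with $2^t=n$, there are $O(N^d/n)$ keys. The total number of steps is therefore

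$$
O\Big(\frac{N^d}{PM^\beta}+(M+\log P)\frac{N^d}{n}\Big).
$$

The first term dominates when $n\ge(PM)^{d+1}$. ∎

## 7 I/O Complexity of Example Kernels

All bounds in this section refer to the regime of Theorem 1.

### 7.1 LU and Cholesky Factorizations

Assign to each matrix element its smaller subscript. This number never decreases along a dependence. In normal form, an iteration $x$ reads elements with number $x_1$ and updates an element with number $x_2$.

Hence $x\lesssim y$ and $x\ne y$ imply $x_2\le y_1$, and all groups are final in the first round. Program (1) bounds $h$ on the three pairs of positions and has value $3/2$. We recover $Q=\Theta(N^3/\sqrt M)$.

### 7.2 A Krylov Recurrence

Consider

$$
V[k,i]\mathrel{+}=A[i,j]\,W[k,j],\qquad W[k,j]\mathrel{+}=H[l,k]\,V[l,j]\quad(l<k).
$$

Iterations of the first statement are ordered exactly when their values of $k$ differ. The anchor is $k$, which must be the clock. Then $h(\{k\})=0$, and the access to $A$ gives $\sigma=1$. Thus $Q=\Theta(N^3)$, although both statements have the accesses of a matrix product.

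### 7.3 A Kernel That Needs Wavefronts

Consider

$$
U[i,j]\mathrel{+}=f(Z[i,j],a[u]),\qquad
Z[i,j]\mathrel{+}=U[i',j]\ \ (i'<i),\qquad
Z[i,j]\mathrel{+}=U[i,j']\ \ (j'<j).
$$

The first statement has $R_1=R_2=\{i,j\}$, and both $i$ and $j$ become clocks. Program (1) requires $h(\{i\})=h(\{j\})=h(\{i,j\})\le1$ and $h(\{u\})\le1$, so its value is 2. The other statements are final and also have value 2. Thus $Q=\Theta(N^3/M)$.

The optimal tile is an antidiagonal in $(i,j)$ times an interval in $u$. A rectangular set of independent iterations of this statement contains only one pair $(i,j)$.

### 7.4 Statements That Compete for a Clock

Consider

$$
\begin{aligned}
S_1:\ &U[i,j]\mathrel{+}=f(Z[i,j],A[j,u]), &\qquad S_3:\ &W[i,j]\mathrel{+}=f(U[i',j],V[i',j])\quad(i'<i),\\
S_2:\ &V[i,j]\mathrel{+}=f(Z[i,j],B[i,u]), & S_4:\ &Z[i,j]\mathrel{+}=W[i,j']\quad(j'<j).
\end{aligned}
$$

**Corollary 1.** *For $M\ge M_0$ and $N\ge M^\gamma$, this program has $Q=\Theta(N^3)$. If either $S_1$ or $S_2$ is deleted, then $Q=\Theta(N^3/M)$.*

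*Proof.* An iteration of $S_1$ or $S_2$ precedes another exactly when both $i$ and $j$ strictly increase. For each relative order of $i$ and $j$, these statements therefore share a group. Its anchor consists of $i$ and $j$, and both entries are active. After one clock is chosen, no dependences remain in the group.

With clock $i$, statement $S_1$ has $h(\{i,j\})=h(\{j\})$. Then $h(\{i,j,u\})=h(\{j,u\})\le1$, so its value is 1. With clock $j$, it can vary $i$ and $u$ independently, and its value is 2. For $S_2$ the two cases are reversed.

Between two iterations of $S_3$, a dependence requires the later $i'$ to exceed the earlier $i$. So $S_3$ is final, and its value is 2. The same holds for $S_4$. Hence $\beta=0$ for the full program, and $\beta=1$ after either deletion. ∎

Each of the four statements has sets of $\Theta(M^2)$ independent iterations that touch $O(M)$ elements. Bounding each statement by its largest subcomputation with $O(M)$ inputs therefore gives at most order $N^3/M$. Reuse can make a program cheaper than the sum of its statements, as analyzed in [20]. Corollary 1 shows that competition for the execution order can make it polynomially more expensive.

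## 8 Related Work

Earlier work on the I/O cost of loop programs falls into two lines.

**Projection-based bounds** [3, 8] treat one loop nest through its accesses. Demmel and Rusciano [9] attain these bounds for nests without dependences. Dinh and Demmel [10] handle arbitrary loop bounds when the subscripts are loop variables. Without clock constraints, (1) gives the exponent of [8] for such subscripts.

**Pebbling-based bounds** [12, 18, 20, 21, 23] take the cDAG into account. They accept more general programs than ours and often give explicit constants, but they do not guarantee tightness. IOOpt [24] also derives upper bounds from rectangular tilings. The closest work to our lower bound is the hourglass analysis of Eyraud-Dubois et al. [13], which exploits repeated reductions and broadcasts. Lemma 4(b) expresses a barrier of the same kind. Their analysis covers kernels that read partial sums, such as modified Gram–Schmidt, and larger memories, neither of which we treat. Exact leading constants are known for individual kernels, including Cholesky factorization [4].

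Several of our tools come from other areas.

- Building a schedule level by level goes back to Karp, Miller and Winograd [19] and to Feautrier [14]. Wavefronts go back to Lamport [22].
- Lexicographic ranking functions for programs with order constraints are studied by Ben-Amram [5]. Lemma 3 is a form of the existence of least supports over $(\mathbb Q,<)$ [7].
- Using Ramsey's theorem to make an arbitrary strategy depend only on order types is an established technique [6, 25].
- Orders that work for all memory sizes are the cache-oblivious algorithms of Frigo et al. [15].
- Program (1) is the polymatroid bound for a database query with functional dependencies [16]. That bound is not attainable in general [1]. Lemma 6 shows that it is attainable for the nested dependencies that arise here. Entropy constraints have also been used to bound communication in sparse matrix products [11].

To our knowledge, Theorem 1 is the first result that computes matching I/O bounds for all programs of a class with arbitrary depth, arbitrarily many statements, and loop-carried dependences among them.

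## 9 Conclusions

For comparison-guarded programs with $N$ polynomially larger than $M$, the asymptotic I/O complexity can be computed from the program text, and one memory-independent order attains it. The whole effect of the dependences is captured by a finite choice of clocks, which interacting statements must make together.

The result determines exponents and leaves leading constants open. The value of $\gamma$ in our proof is large, and we have not optimized it or the enumeration of plans. The main open extensions are to memories that hold entire rows, to programs that read partial sums or choose pivots from the data, and to distributed machines without a shared slow memory.
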